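# Nonlinear Policy Counterfactuals without Unconfoundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that changes in the volatility of policy shocks can take the place of control variables in a nonlinear dynamic economy. The state is hidden, may have any dimension, and follows an unknown but invariant law of motion. Policy is an unknown function of the state plus an independent shock whose unknown density is analytic and peaks at zero. Under stability conditions, the stationary laws of the data at infinitely many volatility levels, in an arbitrarily short interval, identify the effect of permanently adopting any stable randomized rule based on observables. The levels need not be known if the second moment of policy has a positive derivative in them. Finitely many levels do not suffice in general, and impulse responses under the historical rule can remain unidentified even when all levels are observed. Under boundedness, uniform mixing and monotonicity conditions, a two-step estimator recovers the counterfactual at a polynomial rate from one time series with unknown, drifting volatility. Finally, with observed transitory volatility of known law, Gaussian shocks, sub-Gaussian systematic policy and bounded outcomes, we find the exact minimax exponent for the historical average structural function under Hölder smoothness.

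**Keywords:** Impulse responses, policy counterfactuals, identification through heteroskedasticity, hidden confounding, minimax rates.
**JEL:** C14, C32, E52

## 1 Introduction

This paper identifies and estimates the effect of a permanent change in the policy rule when the economy is nonlinear and the policymaker reacts to information that the econometrician never sees. We weight the data by how closely recent policy happened to follow the proposed rule. We then trace how the weighted data change with the volatility of the policy shock, and continue that curve to infinite volatility, where confounding disappears.

Our starting point is Huang, Jordà, Marcellino and Tornese (2026). They estimate the *average structural function* (ASF) of a nonseparable model at a low-dimensional nonparametric rate, and they list shifts in the policy regime among its uses. Two obstacles stand between their result and that goal. First, their controls must remove all confounding. Second, the ASF describes an intervention at one date, and in a nonlinear economy the effects of interventions at successive dates do not add up.

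Our main result, Theorem 1, addresses both obstacles in a model where policy is a function of a hidden state plus an independent shock with an analytic density. Only the scale of the shock changes. The changes may be arbitrarily persistent, so the distribution of the confounders changes too. Under stability conditions, infinitely many volatility levels identify the joint law of the observables under every stable randomized rule. They also identify the nonlinear impulse responses under each such rule. The law of motion need not be smooth, monotone or invertible.

Proposition 1 gives two limits. No finite number of volatility levels suffices in general. Moreover, even a continuum of levels can leave the sign of the *historical* impulse response undetermined. Policy counterfactuals can therefore be identified when the impulse responses normally used to construct them are not.

We then turn to estimation. For bounded, uniformly mixing economies satisfying a monotonicity condition, Theorem 2 gives a polynomial rate from a single time series. The estimator uses neither the shock density nor the volatility path. Theorem 3 recovers the historical ASF when volatility is observed and transitory and shocks are Gaussian. Under the tail and regularity conditions of Section 5, the minimax exponent for smoothness $p$ is $\min\{p/(2p+1),\gamma/2\}$, where $\gamma$ is an explicit ratio of elliptic integrals.

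Identification through heteroskedasticity was developed for linear systems by Sentana and Fiorentini (2001) and Rigobon (2003). The observation that a dominant shock removes endogeneity is classical in that literature. Kolesár and Plagborg-Møller (2025) show that the linear estimators can have the wrong sign under nonlinearity, and that a nonparametric version of the assumptions gives very wide identified sets. Our positive result uses an observed policy variable that is additive in the shock, and it targets a different object. Duffy and Mavroeidis (2026) use heteroskedasticity in nonlinear SVARs, where the state is observed.

In static models, Imbens and Newey (2009) identify the ASF through a control variable, and Cherodian and Tchuente (2026) do so with instruments that leave the mean unchanged. Our policy equation has two unobservables, so their control variable is not valid here. Hoderlein, Holzmann and Meister (2017) use an independent first-stage coefficient, as we do, with a linear outcome equation. In dynamic models, McKay and Wolf (2023) construct rule counterfactuals in linear economies from identified shocks. Hu and Wager (2023) obtain polynomial rates with a hidden state under sequential ignorability, and Tennenholtz, Shalit and Mannor (2020) allow confounding under rank conditions on proxies. We require neither ignorability nor proxies.

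Throughout, the law of motion is invariant to volatility and to the rule. The results thus address confounding and nonlinearity, but not the Lucas critique. They are theoretical, and we make no claim about accuracy in short samples.

Section 2 explains the idea in an example. Section 3 presents the model, identification and the estimator, and Section 4 gives its rate. Section 5 treats transitory volatility and Section 6 concludes. Proofs are in the Appendix.

## 2 An illustrative example

Let $X_t=M_t+\sigma\varepsilon_t$, where $M_t\sim N(0,\kappa)$ is hidden and $\varepsilon_t\sim N(0,1)$ is independent of it. Suppose that $Y_t=\beta X_t^2+X_tM_t+M_t^2$. The ASF is $\phi(x)=\beta x^2+\kappa$. With $v=\operatorname{Var}(X_t)$, the regression function is

$$\mathbb E[Y_t\mid X_t=x]=\phi(x)+\frac{\kappa(x^2-\kappa)}{v}+\frac{\kappa^2x^2}{v^2}.\tag{1}$$

The regression overstates the curvature at every volatility level. However, it is analytic in $1/v$, and its value at $1/v=0$ is $\phi(x)$. In contrast with identification at infinity (Chamberlain, 1986), large values of $v$ need never be observed.

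This argument fails when volatility persists. Take $M_t=\rho X_{t-1}$ with $0<|\rho|<1$, and $Y_t=M_t$. Policy has no effect on impact, yet $\mathbb E[Y_t\mid X_t=x]=\rho^2x$ for every $\sigma$. Larger past shocks produce a larger confounder, so today's shock never dominates.

The remedy is to weight the whole recent policy path. For a proposed rule with conditional density $r(x\mid W_t)$, define

$$\Pi_t=\prod_{i=t-k}^{t-1}r(X_i\mid W_i).\tag{2}$$

This is a product of stabilized weights (Robins, Hernán and Brumback, 2000) with the unknown denominators deleted. It selects stretches of data in which policy resembled the proposed rule. During a long such stretch, the state returns to its normal range under that rule, however large $\sigma$ is. The deleted denominators are then nearly constant and cancel in a weighted mean.

## 3 Policy counterfactuals with a hidden state

The state $S_t$ takes values in a standard Borel space. We observe the policy $X_t\in\mathbb R$ and a vector $W_t=w(S_t)$, which may contain lags. The outcome $Y_t$ is a coordinate of $W_{t+1}$, so it can respond on impact. The economy evolves as

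$$X_t=M_t+\sigma_t\varepsilon_t,\qquad M_t=m(S_t),\qquad S_{t+1}\mid(S_i,X_i)_{i\le t}\sim P(\cdot\mid S_t,X_t).\tag{3}$$

The shock $\varepsilon_t$ has density $f$ and is independent of $S_t$ and all earlier variables. The state space, $w$, $m$, $P$ and $f$ are unknown.

A *rule* is a conditional Lebesgue density $r(x\mid w)$. Under constant volatility $\sigma$ and under the rule $r$, respectively, the state has transition kernels

$$P_\sigma(s,\cdot)=\int\frac1\sigma f\Big(\frac{x-m(s)}\sigma\Big)P(\cdot\mid s,x)\,dx,\qquad R(s,\cdot)=\int r(x\mid w(s))P(\cdot\mid s,x)\,dx.$$

Denote their invariant laws by $\pi_\sigma$ and $\pi_r$. Let $\mathcal L_\sigma$ be the stationary law of the observed process at volatility $\sigma$, and let $\mathbb E_\sigma$ denote expectation in that economy.

An *experiment* draws $S_0\sim\pi_r$ and applies arbitrary rules $r_0,\dots,r_H$ at dates $0,\dots,H$. Our target is the resulting expectation $\mathbb E^rF$ of any bounded function $F(W_0,X_0,\dots,X_H,W_{H+1})$.

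**Example 1 (Permanent regime shifts).** For $F=y(W_0)$, the target is the long-run mean $\theta(r)=\pi_r(y\circ w)$. The rule may be a Taylor rule with an arbitrarily small continuous disturbance, or a new distribution for an exogenous policy.

**Example 2 (Nonlinear impulse responses under a rule).** Take $r_0(x\mid w)=q(x)$ and $r_1=\dots=r_H=r$. The mean of a bounded outcome $Y_h$ is $\int q(x)\phi_h^r(x)\,dx$, where $\phi_h^r$ is the ASF in the economy governed by $r$. Varying $q$ determines $\phi_h^r$ almost everywhere.

The *historical* ASF $\phi^0_h(x)$ is a different object. It is the mean of $Y_{t+h}$ when $X_t$ is set to $x$ and (3) governs policy at all other dates.

### 3.1 Identification

In what follows, $B\ge2$ is a fixed constant.

**Assumption 1 (Shock density).**

(a) The density $f$ has mean zero and unit variance, and $B^{-1}e^{-Bu^2}\le f(u)\le f(0)$ for all real $u$.

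(b) It extends analytically to $\{z:|\operatorname{Im}z|<(1+|\operatorname{Re}z|)/B\}$, where $|f(z)|\le B(1+|z|)^{-5-1/B}$.

For large $B$, this covers the Gaussian, the logistic, and Student's $t$ with more than four degrees of freedom.

For a function $V\ge1$, call a kernel $Q$ *$V$-geometrically ergodic* if it has an invariant law $\pi$ with $\pi(V)<\infty$, and for some $C$ and $\rho<1$,

$$|Q^ng(s)-\pi(g)|\le C\rho^nV(s)\quad\text{whenever }|g|\le V.$$

**Assumption 2 (Stability).** For some function $V\ge1$:

(a) $m^2\le BV$ and $\int V(s')P(ds'\mid s,x)\le B(V(s)+x^2)$.

(b) For each $\sigma>0$, $P_\sigma$ is $V$-geometrically ergodic, with constants that may depend on $\sigma$, and $\pi_\sigma(V)\le B(1+\sigma^2)$.

A rule is *stable* if $R$ is $V$-geometrically ergodic and $\int x^2r(x\mid w(s))\,dx\le CV(s)$ for some $C$.

For example, let $S_{t+1}=AS_t+bX_t+\Psi(S_t,X_t)+\xi_{t+1}$ and $m(s)=a's+\psi(s)$. Suppose that $\Psi$ and $\psi$ are bounded and measurable, $\xi_t$ is nondegenerate Gaussian noise, and $A+ba'$ has spectral radius below one. A quadratic drift condition then gives Assumption 2 with $V=1+|s|^2$ (Meyn and Tweedie, 2009, Chapter 16).

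Define the observable quantities $v(\sigma)=\mathbb E_\sigma X_t^2$ and

$$\theta_{F,k}(\sigma)=\frac{\mathbb E_\sigma[F\,\Pi]}{\mathbb E_\sigma[\Pi]},\qquad \Pi=\prod_{t=-2k}^{-1}r(X_t\mid W_t)\prod_{t=0}^Hr_t(X_t\mid W_t).\tag{4}$$

**Theorem 1 (Identification).** *Suppose Assumptions 1–2 hold and $r$ is stable.*

*(a) The functions $v$ and $\theta_{F,k}$ are real analytic on $(0,\infty)$.*

*(b) If $\sigma\to\infty$, $k/\log\sigma\to\infty$ and $k/\sigma\to0$, then $\theta_{F,k}(\sigma)\to\mathbb E^rF$.*

*(c) Consider a second economy satisfying the same hypotheses, possibly with another state space and shock density. Suppose $\mathcal L_{\sigma_j}=\tilde{\mathcal L}_{\tilde\sigma_j}$ for $j=1,2,\dots$, where the $\sigma_j$ are distinct and all $\sigma_j,\tilde\sigma_j$ lie in a compact subset of $(0,\infty)$. Suppose also that either $\sigma_j=\tilde\sigma_j$ for all $j$, or $v'>0$ and $\tilde v'>0$ on $(0,\infty)$. Then every experiment has the same law in the two economies.*

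Part (a) carries the data to volatility levels that never occurred, and part (b) reads off the counterfactual. The second case of part (c) shows that the levels need not be known.

**Proposition 1 (Limits of identification).** *The following hold among economies satisfying Assumptions 1–2 with Gaussian shocks and bounded $m$.*

*(a) For any finite set of volatility levels, there are two economies with the same $\mathcal L_\sigma$ at those levels whose long-run mean outcomes have opposite signs under every stable rule.*

*(b) There are two economies with the same $\mathcal L_\sigma$ for every $\sigma>0$ whose historical ASFs on impact are $c_\sigma x$ and $-c_\sigma x$ for $|x|\le1$, with $c_\sigma>0$.*

The reason for part (b) is that persistent volatility randomizes all dates together. The historical response requires one date to be randomized while the hidden rule operates at the others.

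### 3.2 Estimation

Now suppose we observe $(W_t,X_t)_{t=1}^T$ while $\sigma_t$ drifts, and we wish to estimate $\theta(r)$ for a function with $|y|\le B$. Write $N_\delta(I)$ for the open complex $\delta$-neighborhood of an interval $I$.

**Algorithm: Volatility Extrapolation**

1. **Compute weighted means.** Split the dates $k+1,\dots,T$ into $J=\lfloor T^{1/3}\rfloor$ adjacent blocks $\mathcal N_j$ whose lengths differ by at most one. With $\Pi_t$ from (2), set
$$\hat y_j=\frac{\sum_{t\in\mathcal N_j}\Pi_t\,y(W_t)}{\sum_{t\in\mathcal N_j}\Pi_t},\qquad \hat z_j=\left(\frac{\sum_{t\in\mathcal N_j}\Pi_t}{\sum_{t\in\mathcal N_j}\Pi_tX_t^2}\right)^{1/2}.$$

2. **Extrapolate to zero.** Let $\hat\Theta$ minimize $\max_j|\hat y_j-\Theta(\hat z_j)|$ over functions that are analytic and bounded by $2B$ on $N_\delta([0,\max_j\hat z_j])$ and real on the real axis. Report $\hat\theta=\hat\Theta(0)$. If a denominator in Step 1 vanishes, report zero.

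The index $\hat z_j$ stands in for inverse volatility. Step 2 is a convex problem, and a minimizer exists by Montel's theorem. It resembles the extrapolation step of Cook and Stefanski (1994), except that the variation in noise comes from history rather than simulation.

## 4 Asymptotic properties

Let $v_r(\sigma)$ be the limit of $\mathbb E_\sigma[\Pi_tX_t^2]/\mathbb E_\sigma[\Pi_t]$ as $k\to\infty$. Lemma 1 in the Appendix shows that it exists for $\sigma\ge1/B$ under parts (a) and (b) below.

**Assumption 3 (DGP).**

(a) $|m|\le B$, $|y|\le B$ and $r\le B$, and $r(x\mid w)=0$ for $|x|>B$.

(b) For some integer $\ell\ge1$, $R^\ell(s,\cdot)\le BR^\ell(s',\cdot)$ for all $s,s'$.

(c) $\sigma_t=\varsigma(t/T)$, where $\varsigma:[0,1]\to[1/B,B]$ is $B$-Lipschitz and $\max\varsigma-\min\varsigma\ge1/B$.

(d) $v_r'(\sigma)\ge1/B$ for all $\sigma\ge1/B$.

Part (b) says that the counterfactual economy forgets its initial state uniformly. Part (c) allows, for instance, a single gradual decline in volatility. Part (d) requires larger shocks to make policy more variable in the weighted data.

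**Theorem 2 (Polynomial rate).** *Suppose Assumptions 1 and 3 hold. There are positive constants $c_0,\delta,\alpha,C$, depending only on $B$ and $\ell$, such that the estimator with $k=\ell\lceil c_0\log T\rceil$ satisfies*

$$\mathbb E|\hat\theta-\theta(r)|\le CT^{-\alpha}$$

*for every initial distribution of the state. If $\sigma_t$ is observed, Assumption 3(d) can be dropped by taking $\hat z_j=1/\sigma_t$ at the first date of block $j$.*

The dimensions of $S_t$ and $W_t$ enter only through $B$ and $\ell$. The rate is polynomial because the limiting weighted means are analytic *at* $1/\sigma=0$, and not only on the way there. The exponent $\alpha$ may be small, and we do not claim that it is optimal.

## 5 Historical impulse responses under transitory volatility

Proposition 1(b) does not apply if volatility varies independently from one date to the next. For this case we use the model of Huang et al. (2026), $Y_{t+h}=g_h(X_t,U_{t,h})$, together with $X_t=M_t+\sigma_t\varepsilon_t$. The hidden variables $M_t$ and $U_{t,h}$ may be dependent. Fix $h$, $x_0$, $p>0$ and $\kappa>0$. We observe $(Y_t,X_t,\sigma_t)_{t=1}^{T+h}$ and no controls.

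**Assumption 4 (Transitory volatility).**

(a) $\sigma_t$, $\varepsilon_t$ and $(M_t,U_{t,h})$ are mutually independent, and $\varepsilon_t\sim N(0,1)$.

(b) $I_t=1+\kappa/\sigma_t^2$ has a known density $q$ with support $[a_1,a_2]$, on which $1/B\le q\le B$. Here $1<a_1<a_2$.

(c) $\mathbb P(|M_t|>u)\le Be^{-u^2/2\kappa}$ for all $u>0$, and $|g_h|\le B$.

(d) For every $m$, the function $x\mapsto\mu(x,m)=\mathbb E[g_h(x,U_{t,h})\mid M_t=m]$ has Hölder norm of order $p$ at most $B$ on $[x_0-1,x_0+1]$.

(e) All variables are jointly stationary. The observed process has mixing coefficients $\beta(n)\le Be^{-n/B}$, and $(X_0,X_n)$ has a density bounded by $B$ for every $n\ge1$.

Put $\bar\lambda=1/a_1$ and $\underline\lambda=1/a_2$. When $M_t\sim N(0,\kappa)$, these are the largest and smallest shares of policy variance due to the shock. Define

$$\gamma=\frac{D(\bar\lambda)}{D(1)},\qquad D(u)=\int_0^u\frac{dt}{\sqrt{(1-t^2)\big(1-(\underline\lambda/\bar\lambda)^2t^2\big)}}.\tag{5}$$

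Let $\mathcal R_T=\inf_{\hat\phi}\sup\mathbb E|\hat\phi-\phi_h^0(x_0)|$, where the supremum runs over models satisfying Assumption 4.

**Theorem 3 (Minimax exponent).** *For every sufficiently large fixed $B$,*

$$\mathcal R_T\asymp T^{-p/(2p+1)}\ \text{ if }\ \gamma>\frac{2p}{2p+1},\qquad \mathcal R_T=T^{-\gamma/2+o(1)}\ \text{ otherwise.}$$

Above the threshold, hidden confounding costs nothing in rate. For $p=2$ we obtain $T^{-2/5}$, the rate that Huang et al. (2026) obtain with all confounders observed. Below the threshold, no amount of smoothness improves the exponent. As $\underline\lambda\to0$, $\gamma$ tends to $(2/\pi)\arcsin\bar\lambda$.

If $M_t$ is bounded, any $\kappa>0$ is admissible for suitable $B$. Let $\kappa\to0$ with the range of $\sigma_t$ fixed. Then $D(1)\to\infty$, while

$$D(1)-D(\bar\lambda)\le\frac{\arccos\bar\lambda}{\sqrt{1-(\underline\lambda/\bar\lambda)^2}}$$

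stays bounded. Hence $\gamma\to1$, and the unconfounded rate is always attainable.

## 6 Conclusion

Under the analyticity, invariance and stability conditions above, persistent changes in shock volatility identify the effects of alternative policy rules in a nonlinear economy with hidden confounders. They do so even where the historical impulse response is unidentified. Transitory changes recover that response as well, and in the Gaussian case we have found the best possible exponent.

Three questions remain open: the optimal exponent under drifting volatility, practical confidence intervals, and the treatment of private expectations that respond to the rule.

## Appendix: Proofs

Below, $c$ and $C$ denote positive constants that may change from line to line. For any initial law, any rules $r_t$ and any bounded function $G$ of a finite path,

$$\mathbb E\Big[G\prod_tr_t(X_t\mid W_t)\Big]=\mathbb E^*\Big[G\prod_t\frac1{\sigma_t}f\Big(\frac{X_t-M_t}{\sigma_t}\Big)\Big].\tag{6}$$

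On the left, policy follows (3) with a deterministic volatility path. Under $\mathbb E^*$ it follows the rules $r_t$, from the same initial law. The identity holds because both sides integrate $G$ against the product of both sets of policy densities and the kernels $P$.

### A.1 Proof of Theorem 1

**(a)** Let $\mathcal B_V$ be the space of measurable functions with finite norm $\sup|g|/V$. We use the fact, which follows from Cauchy's estimates, that a pointwise analytic and locally dominated family is analytic in norm.

Let $\sigma$ lie in the sector $|\operatorname{Im}\sigma|<\operatorname{Re}\sigma/B$. For real $e$, the point $e/\sigma$ lies in the domain of $f$. By Assumption 1(b), $\sigma\mapsto\sigma^{-1}f(\cdot/\sigma)$ is analytic with values in $L^1((1+e^2)de)$. Assumption 2(a) gives

$$\int V(s')P(ds'\mid s,m(s)+e)\le CV(s)(1+e^2).$$

Hence $P_\sigma$ is an analytic family of bounded operators on $\mathcal B_V$.

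Fix a real $\sigma_0>0$ and put $Z=\sum_{n\ge0}(P_{\sigma_0}^n-\mathbf 1\pi_{\sigma_0})$. This operator is bounded, and $(I-P_{\sigma_0})Z=I-\mathbf 1\pi_{\sigma_0}$. For real $\sigma$, invariance yields the perturbation identity of Schweitzer (1968),

$$\pi_\sigma(P_\sigma-P_{\sigma_0})Z=\pi_\sigma-\pi_{\sigma_0}.$$

Near $\sigma_0$ we therefore have $\pi_\sigma=\pi_{\sigma_0}\sum_{j\ge0}[(P_\sigma-P_{\sigma_0})Z]^j$. Thus $\pi_\sigma$ is real analytic in the dual of $\mathcal B_V$, and $v(\sigma)=\sigma^2+\pi_\sigma(m^2)$ is real analytic.

By (6), the numerator of (4) equals $\sigma^{-(2k+H+1)}\pi_\sigma(g_\sigma)$, where

$$g_\sigma(s)=\mathbb E^*\Big[F\prod_{t=-2k}^Hf\Big(\frac{X_t-M_t}\sigma\Big)\,\Big|\,S_{-2k}=s\Big].$$

This function is analytic in the sector and bounded uniformly in $s$ and $\sigma$. So the numerator is real analytic. The denominator is the case $F=1$ and is positive.

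**(b)** Work under $\mathbb E^*$ with $S_{-2k}\sim\pi_\sigma$. Put $u_t=(X_t-M_t)/\sigma$. Let $L_1$, $L_2$ and $L_3$ be the products of $f(u_t)/f(0)$ over $-2k\le t<-k$, over $-k\le t<0$ and over $0\le t\le H$. All three lie in $(0,1]$, and

$$\theta_{F,k}(\sigma)=\mathbb E^*[FL_1L_2L_3]\big/\mathbb E^*[L_1L_2L_3].$$

Stability of $r$ and Assumption 2 give, for $\sigma\ge1$ and $t<0$,

$$\mathbb E^*V(S_t)\le C(1+\rho^{t+2k}\sigma^2),\qquad \mathbb E^*|u_t|\le C(\sigma^{-1}+\rho^{(t+2k)/2}),$$

where $C$ and $\rho<1$ do not depend on $\sigma$.

Since $k/\sigma\to0$, the sum $\sum_{t<-k}|u_t|$ has mean at most some $C_1$. It is therefore at most $2C_1$ with probability at least $1/2$. As $\log f$ is Lipschitz on $[-2C_1,2C_1]$, it follows that $\mathbb E^*L_1\ge c>0$.

By Cauchy's estimate, $f$ is Lipschitz on $\mathbb R$. Hence

$$\mathbb E^*(1-L_2)\le C\sum_{t=-k}^{-1}\mathbb E^*|u_t|\le C(k/\sigma+\rho^{k/2})\to0.$$

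Finally, let $G_\sigma(s)=\mathbb E^*[FL_3\mid S_0=s]$. Dominated convergence gives $\pi_r(G_\sigma)\to\mathbb E^rF$. Moreover,

$$\mathbb E^*\big|R^kG_\sigma(S_{-k})-\pi_r(G_\sigma)\big|\le C\rho^k(1+\rho^k\sigma^2)\to0.$$

By the Markov property,

$$\mathbb E^*[FL_1L_2L_3]=\mathbb E^*[L_1\,R^kG_\sigma(S_{-k})]+o(1)=\mathbb E^*[L_1]\,\mathbb E^rF+o(1).$$

Dividing by the same expression with $F=1$ proves the claim.

**(c)** If the levels coincide, then for each $k$ the analytic functions $\theta_{F,k}$ and $\tilde\theta_{F,k}$ agree on a set with a limit point in $(0,\infty)$. They agree everywhere, and (b) applies.

In the second case, $v$ and $\tilde v$ are analytic diffeomorphisms onto open half-lines. The distinct numbers $v(\sigma_j)=\tilde v(\tilde\sigma_j)$ have a limit point interior to both. So $\theta_{F,k}\circ v^{-1}=\tilde\theta_{F,k}\circ\tilde v^{-1}$ on the common half-line, for every $k$. Evaluate both sides at $u$ with $k=\lceil u^{1/4}\rceil$, and let $u\to\infty$. Since $v(\sigma)\asymp\tilde v(\sigma)\asymp\sigma^2$ for $\sigma\ge1$, part (b) applies in both economies. ∎

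### A.2 Proof of Proposition 1

In both constructions $Y_t\in\{-1,1\}$ is drawn, using fresh randomness, with a specified mean given $(S_t,X_t)$. The historical state is independent of its value three periods earlier, so Assumption 2 holds with $V=1$.

**(a)** Let $M_t$ be i.i.d. uniform on $[-1,1]$, and let $S_t=(M_t,Y_{t-1})$ and $W_t=Y_{t-1}$. For each $x$, consider the constant function and the functions $m\mapsto e^{-(x-m)^2/2\sigma_j^2}$ for the given levels. They are entire with distinct decay rates, and hence linearly independent on $[-1,1]$.

Let $\mu(x,\cdot)$ be the residual from projecting the constant $1$ on the other functions in $L^2[-1,1]$, multiplied by a positive number so that its supremum norm is $1/2$. Then $\mathbb E\mu(x,M_t)>0$ for all $x$.

Give $Y_t$ the mean $\pm\mu(X_t,M_t)$. At each given level, $\mathbb E[Y_t\mid X_t]=0$ and the pairs $(X_t,Y_t)$ are i.i.d. Both signs thus give the same observed law. Under any rule, $X_t$ is independent of $M_t$, so the mean outcome has the chosen sign.

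**(b)** Let $M_t$ be i.i.d. uniform on $[-2,2]$, and let $D_t$ be independent fair coins. Take $S_t=(M_t,D_t,M_{t-1},D_{t-1},X_{t-1},Y_{t-1})$ and $W_t=(X_{t-1},Y_{t-1})$. Call $t$ *active* if $D_{t-1}=0$ and $D_t=1$. The pairs $\{t-1,t\}$ with $t$ active are disjoint.

Define $a(u_0,u_1)=(u_1^2-u_0^2)\mathbf 1\{u_0^2+u_1^2\le1\}$. At inactive dates, give $Y_t$ mean zero. At active dates, give it mean

$$\pm\tfrac12X_t\,\mathbf 1\{|X_{t-1}|\le1,\ |X_t|\le1\}\;a(M_{t-1}-X_{t-1},\,M_t-X_t).$$

Given the coins, the active pairs and the remaining dates are independent. In an active pair, the mean of $Y_t$ given $(X_{t-1},X_t,Y_{t-1})$ is proportional to

$$\iint a(u_0,u_1)\,e^{-(u_0^2+u_1^2)/2\sigma^2}\,du_0\,du_1,$$

which is zero by antisymmetry. So for either sign and every $\sigma$, the $Y_t$ are i.i.d. fair signs, independent of the policy process.

If $X_t$ is instead set to $x\in[-1,1]$, the mean of $Y_t$ is $\pm x$ times a positive multiple of

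$$\iint a(u_0,u_1)\,e^{-u_0^2/2\sigma^2}\,du_0\,du_1=\frac12\iint a(u_0,u_1)\big(e^{-u_0^2/2\sigma^2}-e^{-u_1^2/2\sigma^2}\big)\,du_0\,du_1>0.\qquad∎$$

### A.3 Proof of Theorem 2

Here constants depend only on $B$ and $\ell$, and $\|\cdot\|$ is the total variation norm. Define

$$Q_\omega(s,\cdot)=\int r(x\mid w(s))\,f\big(\omega(x-m(s))\big)P(\cdot\mid s,x)\,dx,\qquad \Phi_n(\mu,\omega)=\frac{\mu Q_\omega^{n\ell}}{\mu Q_\omega^{n\ell}\mathbf 1}.$$

Part (i) of the next lemma is a standard forgetting argument (Del Moral, 2004). Part (ii) is in the spirit of Han and Marcus (2006).

**Lemma 1.** *Under Assumptions 1 and 3(a)–(b), there are $\rho<1$, $\delta_0>0$ and probability measures $\nu_\omega$ for $\omega\in[0,B]$, with $\nu_0=\pi_r$, such that:*

*(i) $\|\Phi_n(\mu,\omega)-\nu_\omega\|\le2\rho^n$ for every probability measure $\mu$;*

*(ii) for bounded $g$, $\nu_\omega(g)$ extends analytically to $N_{\delta_0}([0,B])$, where it is bounded by $2\sup|g|$.*

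*Proof.* Fix $\omega_0\in[0,B]$ and put $K=Q_{\omega_0}^\ell$. The density $f$ is bounded above and away from zero on $[-2B^2,2B^2]$. So $K(s,\cdot)\ge cK(s',\cdot)$ for all $s,s'$, with $0<c<1$. Fix $n$, put $h_j=K^{n-j}\mathbf 1$, and define the Markov kernels

$$A_j(s,ds')=K(s,ds')\,h_j(s')/h_{j-1}(s),\qquad j=1,\dots,n.$$

They satisfy $A_j(s,\cdot)\ge c^2A_j(s',\cdot)$. Also $\Phi_n(\mu,\omega_0)=\tilde\mu A_1\cdots A_n$, where $\tilde\mu=h_0\mu/\mu(h_0)$. Hence the images of any two initial laws differ by at most $2(1-c^2)^n$. Since $\Phi_{n+j}=\Phi_n\circ\Phi_j$, part (i) follows. As $Q_0=f(0)R$, we have $\nu_0=\pi_r$.

Now let $\omega$ be complex with $|\omega-\omega_0|<\delta_0$. Then $f(\omega u)/f(\omega_0u)=1+O(\delta_0)$ uniformly for $|u|\le2B$. For small $\delta_0$ this gives $|Q_\omega^\ell-K|(s,\cdot)\le\epsilon K(s,\cdot)$ with $\epsilon=c^2/6$.

Define $A_j^\omega$ by replacing $K$ with $Q_\omega^\ell$ in $A_j$, keeping the functions $h_j$. Then $\|A_j^\omega(s,\cdot)-A_j(s,\cdot)\|\le\epsilon$. Let $\xi$ be a complex measure with mass one and $\|\xi\|\le2$. The minorization gives $\|\xi A_j\|\le c^2+2(1-c^2)$, so

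$$\|\xi A_j^\omega\|\le2-c^2+2\epsilon=2(1-2\epsilon),\qquad|\xi A_j^\omega\mathbf 1|\ge1-2\epsilon.$$

After normalization to mass one, $\xi A_j^\omega$ therefore again has norm at most $2$. By induction, $\Phi_n(\mu,\omega)$ has a nonzero denominator and norm at most $2$.

The functions $\omega\mapsto\Phi_n(\mu,\omega)(g)$ are thus analytic and uniformly bounded on $N_{\delta_0}([0,B])$, and they converge on $[0,B]$. Vitali's theorem gives (ii). ∎

**Step 1: the population curve.** By (6) and Lemma 1, $v_r(\sigma)=\sigma^2+\nu_{1/\sigma}(m^2)$. Define

$$z(\omega)=v_r(1/\omega)^{-1/2}=\omega\big(1+\omega^2\nu_\omega(m^2)\big)^{-1/2}.$$

This function is analytic and bounded on a fixed neighborhood of $[0,B]$, with $z(0)=0$ and $z'(0)=1$. We have $z'\ge c$ on $[0,B]$, by Cauchy's estimate near zero and by Assumption 3(d) elsewhere.

It follows that $\operatorname{Re}z'\ge c/2$ on a smaller convex neighborhood, so $z$ is injective there. By Koebe's quarter theorem, the image contains $N_{2\delta}([0,z(B)])$ for some $\delta>0$. On that set, define $\Theta$ by $\Theta(z(\omega))=\nu_\omega(y\circ w)$. Then $\Theta$ is analytic, $|\Theta|\le2B$, and $\Theta(0)=\theta(r)$. If volatility is observed, use $z(\omega)=\omega$ instead.

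**Step 2: the block statistics.** Let $\omega_j$ be inverse volatility at the first date of block $j$, and put $z_j=z(\omega_j)$. Fix $t\in\mathcal N_j$. Replacing each $1/\sigma_i$ by $\omega_j$ changes the product on the right of (6) by a factor $1+O(kT^{-1/3})$. Lemma 1(i), applied to the law of $S_{t-k}$, then gives

$$\frac{\mathbb E[\Pi_ty(W_t)]}{\mathbb E\Pi_t}=\Theta(z_j)+O(e_T),\qquad\frac{\mathbb E[\Pi_tX_t^2]}{\mathbb E\Pi_t}=v_r(1/\omega_j)+O(e_T),$$

where $e_T=\rho^{k/\ell}+kT^{-1/3}$. Identity (6) also gives $\mathbb E\Pi_t\ge c_1^k$ for some $c_1\in(0,1)$.

For $\sigma\in[1/B,B]$ we have $P_\sigma\ge cR$. By Assumption 3(b), every $\ell$-step kernel of the actual state process therefore dominates a fixed multiple of one probability measure. The process thus forgets its state geometrically, uniformly in time.

Let $\zeta_t$ be any of $\Pi_t$, $\Pi_ty(W_t)$ and $\Pi_tX_t^2$. It depends only on dates $t-k,\dots,t$, and $\mathbb E[\zeta_t^2\mid S_{t-k}]\le CB^{2k}$. Consequently,

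$$|\operatorname{Cov}(\zeta_t,\zeta_{t+i})|\le CB^{2k}e^{-c(i-k)_+}.$$

Let $\Delta$ be the largest deviation of any of the $3J$ block averages from its mean. Summing their variances gives $\mathbb E\Delta^2\le CkB^{2k}T^{-1/3}$. Choose $c_0$ so that $(B/c_1)^k\le CT^{1/24}$. With probability at least $1-CkT^{-1/8}$, we then have $\Delta\le c_1^kT^{-1/16}$. On this event, for large $T$,

$$\max_j\big(|\hat y_j-\Theta(z_j)|+|\hat z_j-z_j|\big)\le\eta:=C(\rho^{k/\ell}+T^{-1/16}).\tag{7}$$

**Step 3: extrapolation.** Suppose (7) holds and $\eta\le\delta/2$. Then $\Theta$ is feasible in the algorithm. By Cauchy's estimate, $\Theta$ and $\hat\Theta$ are Lipschitz on the real segment spanned by the $z_j$ and $\hat z_j$. Minimality therefore gives $|\hat\Theta(z_j)-\Theta(z_j)|\le C\eta$ for every $j$.

Consecutive $z_j$ differ by $O(T^{-1/3})$, so the same bound holds on $[\min z_j,\max z_j]$. This subinterval of $[0,B]$ has length at least some $c_2>0$, by Assumption 3(c). It therefore contains one of finitely many fixed intervals $I=[ic_2/3,(i+1)c_2/3]$ with $i\ge1$.

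The function $\hat\Theta-\Theta$ is analytic and bounded by $4B$ on $\Omega=N_{\delta/2}([0,\max I])$. The two-constants theorem (Ransford, 1995, Section 4.3) bounds its modulus at zero by $(C\eta)^\tau(4B)^{1-\tau}$. Here $\tau>0$ is the harmonic measure of $I$ at zero in $\Omega\setminus I$. As there are finitely many choices of $I$, $\tau$ is bounded below.

Finally, $\eta$ is at most a negative power of $T$ times a constant, and $|\hat\theta-\theta(r)|\le3B$ always. The theorem follows. ∎

### A.4 Proof of Theorem 3

**Step 1: the reduced form.** On $\mathbb H=\{\operatorname{Re}z>0\}$, define

$$G(z,x)=\mathbb E\big[\mu(x,M_t)\,e^{-(z-1)(x-M_t)^2/2\kappa}\big].$$

For $z$ in a compact subset of $\mathbb H$ and $|x-x_0|\le1$, the exponential and its first $\lceil p\rceil+1$ derivatives in $x$ are bounded by $Ce^{(1-c)M_t^2/2\kappa}$. This bound is integrable by Assumption 4(c). So $G$ is analytic in $z$, and its Hölder norm in $x$ is bounded on compact subsets of $\mathbb H$.

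We have $G(1,x)=\phi_h^0(x)$. For bounded $\psi$ with compact support, Assumption 4(a) gives

$$\mathbb E\Big[Y_{t+h}\frac{\sqrt{2\pi}\,\sigma_t}{q(I_t)}\psi(I_t,X_t)\Big]=\int_{a_1}^{a_2}\!\!\int\psi(z,x)\,G(z,x)\,dx\,dz.\tag{8}$$

**Step 2: a conformal map.** The Schwarz–Christoffel integral

$$\mathcal F(z)=\int_0^z\frac{dt}{\sqrt{(a_1^2-t^2)(a_2^2-t^2)}}$$

maps the first quadrant onto a rectangle. It sends $0,a_1,a_2,\infty$ to the corners $0,A,A+iA',iA'$. By reflection, $\chi=\exp\{\pi(A-\mathcal F)/A'\}$ maps $\mathbb H\setminus[a_1,a_2]$ conformally onto the annulus $1<|\chi|<\Lambda$, where $\Lambda=e^{\pi A/A'}$.

The boundary values of $\chi$ on the upper and lower sides of the slit are $e^{-i\vartheta(z)}$ and $e^{i\vartheta(z)}$, with $\vartheta(z)\in[0,\pi]$. The substitution $t=a_1u$ shows that $\mathcal F(1)/A=\gamma$. Therefore $\varrho:=\chi(1)=\Lambda^{1-\gamma}$.

**Step 3: the upper bound.** Fix $\Lambda_0\in(\varrho,\Lambda)$. For $n\ge0$, define

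$$c_n(z)=\frac{\varrho^n\sin n\vartheta(z)}{\pi(z-1)},\qquad E_n(x)=\frac1{2\pi i}\oint_{|\chi|=\Lambda_0}G(z,x)\Big(\frac{\varrho}{\chi(z)}\Big)^n\frac{dz}{z-1}.$$

The residue theorem, applied between the slit and the contour, gives a formula of Carleman type (see Aizenberg, 1993):

$$\phi_h^0(x)=\int_{a_1}^{a_2}c_n(z)\,G(z,x)\,dz+E_n(x).\tag{9}$$

The contour is compact in $\mathbb H$, so $E_n$ has Hölder norm at most $C(\varrho/\Lambda_0)^n$. Note that $c_0=0$ and $E_0=\phi_h^0$.

Let $\mathcal K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lfloor p\rfloor$, and write $\mathcal K_b(u)=\mathcal K(u/b)/b$. Put $b_n=(\Lambda_0^{2n}/T)^{1/(2p+1)}$, and let $N$ be the largest $n$ with $b_n\le1$. The estimator is

$$\hat\phi=\frac1T\sum_{t=1}^TY_{t+h}\frac{\sqrt{2\pi}\,\sigma_t}{q(I_t)}\sum_{n=1}^N(c_n-c_{n-1})(I_t)\,\mathcal K_{b_n}(X_t-x_0).$$

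By (8) and (9), its $n$th term has mean $\int\mathcal K_{b_n}(x-x_0)(E_{n-1}-E_n)(x)\,dx$. Telescoping and using $b_N\ge c$, the bias is at most

$$|E_N(x_0)|+C\sum_{n=1}^N(\varrho/\Lambda_0)^nb_n^p\le C\sum_{n=1}^N(\varrho/\Lambda_0)^nb_n^p.$$

After division by $\varrho^n$, the summands of the $n$th term have variance at most $C/b_n$. By Assumption 4(e), their covariance at lag $i\ge1$ is at most $C\min\{1,b_n^{-2}e^{-i/B}\}$ in absolute value. These covariances sum to $O(1+\log(1/b_n))$. The $n$th term thus has standard deviation at most $C\varrho^n(Tb_n)^{-1/2}$. Substituting for $b_n$,

$$\mathbb E|\hat\phi-\phi_h^0(x_0)|\le CT^{-p/(2p+1)}\sum_{n=1}^N\big(\varrho\Lambda_0^{-1/(2p+1)}\big)^n.$$

If $\gamma>2p/(2p+1)$, then $\varrho^{2p+1}<\Lambda$. Choosing $\Lambda_0>\varrho^{2p+1}$ makes the sum bounded. Otherwise the last term dominates. Since $\Lambda_0^N\asymp T^{1/2}$, the bound is then $CT^{-\gamma_0/2}$ with $\gamma_0=1-\log\varrho/\log\Lambda_0$. This tends to $\gamma$ as $\Lambda_0\uparrow\Lambda$.

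**Step 4: the lower bound.** Let $(M_t,\sigma_t,\varepsilon_t)$ be i.i.d. over time, where $M_t\sim N(0,\kappa)$ has density $f_M$. Let $U_{t,h}$ consist of $M_t$ and a fresh uniform variable. Use the latter to draw $Y_{t+h}\in\{-1,1\}$ with mean $\pm\mu(X_t,M_t)$. We take $|\mu|\le1/2$, and $\mu=0$ for $|x-x_0|>1$.

The observed process is $h$-dependent. So for large $B$, Assumption 4 holds whenever $\mu$ satisfies part (d). The conditional mean of $Y_{t+h}$ given $(X_t,I_t)$ is bounded in modulus by $C|G(I_t,X_t)|$. The Kullback–Leibler divergence between the data laws for the two signs is therefore at most $CT\,\mathbb E\,G(I_t,X_t)^2$.

If this divergence is bounded, Le Cam's two-point bound gives $\mathcal R_T\ge c|G(1,x_0)|$ (Tsybakov, 2009, Theorem 2.2). Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. The choice $\mu=cb^p\psi((x-x_0)/b)$ with $b=T^{-1/(2p+1)}$ gives $\mathcal R_T\ge cT^{-p/(2p+1)}$.

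For the second bound, fix $\epsilon>0$. Repeat Step 2 with the slit $[a_1+\epsilon,a_2+\epsilon]$ and the point $1+\epsilon$. Keep the names $\chi$ and $\Lambda$, and call the exponent $\gamma_\epsilon$. It is given by (5) with $\bar\lambda=(1+\epsilon)/(a_1+\epsilon)$ and $\underline\lambda=(1+\epsilon)/(a_2+\epsilon)$. Hence $\gamma_\epsilon\to\gamma$ as $\epsilon\to0$.

The function $H_n=\Lambda^{-n}(\chi^n+\chi^{-n})$ has equal boundary values on the two sides of the slit. By Morera's theorem it is analytic on all of $\mathbb H$. It satisfies

$$|H_n|\le2\ \text{ on }\mathbb H,\qquad|H_n|\le2\Lambda^{-n}\ \text{ on the slit},\qquad H_n(1+\epsilon)\ge\Lambda^{-\gamma_\epsilon n}.$$

Put $d=\lceil p\rceil+3$. By the Paley–Wiener theorem, $H_n(z)(1+z)^{-d}$ is the Laplace transform of a function $j_n$ that vanishes on $(-\infty,0)$. This function is real because $H_n$ is real on the real axis. By Fourier inversion, it has $d-2$ continuous derivatives on $\mathbb R$, bounded uniformly in $n$. Define

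$$e_n(u)=\frac{|u|}{2\kappa}\,j_n\Big(\frac{u^2}{2\kappa}\Big)e^{-(1+\epsilon)u^2/2\kappa},\qquad\mu(x,m)=c\,\psi(x-x_0)\frac{e_n(x-m)}{f_M(m)}.$$

The function $j_n$ and its first $d-2$ derivatives vanish at zero, so $e_n$ has $d-2$ continuous derivatives. These are bounded by $C(1+|u|)^de^{-(1+\epsilon)u^2/2\kappa}$. The extra decay from $\epsilon$ makes $\mu$ and its first $d-2$ derivatives in $x$ bounded uniformly in $m$ and $n$. Thus $\mu$ is admissible for small $c$.

Changing variables to $u^2/2\kappa$ gives

$$G(z,x)=c\,\psi(x-x_0)\,H_n(z+\epsilon)\,(1+z+\epsilon)^{-d}.$$

Choose the smallest $n$ with $\Lambda^{2n}\ge T$. The divergence is then bounded, and $G(1,x_0)\ge cT^{-\gamma_\epsilon/2}$. Since $\epsilon$ is arbitrary, the theorem follows. ∎
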